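# EXPONENT 1/16 IS THE NP-HARDNESS THRESHOLD FOR SECOND-ORDER COMPLEXITY UNDER DYNAMIC ACCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sequential design on an access graph, a rank calculation separates $O(\log b)$ excess sample size from $\Theta(\sqrt b)$ excess under regularity conditions that include nondegenerate noise. We determine how far an efficient test can go without those conditions. Consider finite, strongly connected systems with positive first-order rate, specified by rational observation tables whose likelihood ratios are powers of two. Distinguishing $O(\log b)$ excess from $\Omega(b^\alpha)$ excess is possible in polynomial time for every $\alpha>1/16$, and is NP-hard for every $0<\alpha\le1/16$. The positive result uses a new test, which adds to the critical drift directions those that can be corrected by waiting on one-dimensional noise. Hardness holds even for $O(1)$ versus $\Omega(b^{1/16})$, with one access state, a full-support dual optimum, every experiment critical, and a rank deficit of one. For the same inputs, the growth exponent of the excess can be approximated within additive error $1/16$ in polynomial time, and every smaller constant error is NP-hard.

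## 1 INTRODUCTION

The expected time needed to collect evidence $b$ against every alternative is $b/C^\star$ to first order. A linear program gives $C^\star$, even when each experiment restricts the next. Anonymous (2026) showed that the order of the next term can also be found before any policy is designed. Assume a full-support dual optimum and a strongly connected critical graph. If the critical circulations span all relative likelihood directions, the excess is $O(\log b)$. If they miss a direction that is noisy on every critical cycle, it is $\Theta(\sqrt b)$.

That paper leaves open the case of degenerate noise. It suggests that the finite-dimensional diagnostic should survive, with further probability estimates supplying the rates. We ask how much such a diagnostic can decide.

The difficulty is that a correction produces noise of its own. Removing an error of size $x$ takes about $x$ observations and leaves an error of size $\sqrt x$, possibly in a new direction. A policy can also wait for an error to return to zero by chance. Whether waiting pays depends on how many directions the waiting experiments disturb. We show that this can encode a constraint satisfaction problem, and we locate the scale at which it begins to matter.

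**Contributions.** First, we give a test based on linear programs and ranks. It applies to every finite, strongly connected system with bounded log-likelihood ratios and $C^\star>0$. Writing $\mathcal E(b)$ for the excess,

$$\text{pass}\Rightarrow\mathcal E(b)=O(b^{1/16+\varepsilon})\ \text{for all }\varepsilon>0,\qquad \text{fail}\Rightarrow\mathcal E(b)=\Omega(b^{c})\ \text{for some }c>0 .$$

Second, we prove that distinguishing $\mathcal E(b)=O(1)$ from $\mathcal E(b)=\Omega(b^{1/16})$ is NP-hard. The hard systems satisfy every assumption of the rank dichotomy except nondegenerate noise. Unless $\mathrm P=\mathrm{NP}$, the exponent in our test therefore cannot be lowered by any polynomial-time criterion, even one that reads the full observation laws.

Third, distinguishing $O(b^\varepsilon)$ from $\Omega(b^{1/8})$ is NP-hard for every fixed $0<\varepsilon<1/8$. This gives a tight inapproximability bound for the growth exponent.

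**Relation to prior work.** Keener (1984) and Lalley & Lorden (1986) developed second-order theory for repeatable experiments. The closest recent work is Peng & Cheng (2026), also for repeatable experiments. They classify the excess through five hypotheses by successively deleting noisy experiments, and realize every exponent in $(0,1/8]$ with six. We take from them the deletion scheme, the stopped-martingale estimate in Lemma 8, and the idea of waiting for a scalar error to vanish. Proposition 2 is mainly an extension of their first two regimes to access graphs and any number of hypotheses. Their examples show that scalar and planar waiting differ. Theorem 3 turns that difference into a test for all systems, and Theorem 6 proves its exponent optimal unless $\mathrm P=\mathrm{NP}$.

The role of rank-one noise parallels Janson's (1977) characterization of martingale $H^1$. Lemma 13 is a many-walk variant of the planar exit-time inequalities of Burkholder (1977). The label decoding in Appendix C is standard. Computational hardness is known for the leading regret constant in Markov decision processes (Boone & Maillard, 2025). Here the leading constant is easy to compute, and hardness concerns the order of the next term.

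## 2 PROBLEM SETUP AND FIRST-ORDER BENCHMARK

### 2.1 Certification on an access graph

We use the model of Anonymous (2026). Fix a true hypothesis and $r$ alternatives. A causal policy walks on a directed multigraph with edge set $E$. Each use of an edge $e$ gives a fresh observation with log-likelihood-ratio vector $X_e\in\mathbb R^r$. All expectations are under the true hypothesis. Put

$$d_e=\mathbb EX_e,\qquad H_e=\operatorname{range}\operatorname{Cov}(X_e).$$

Let $S_t$ be the cumulative log-likelihood vector, and define

$$T_b=\inf\{t:\min_jS_t^j\ge b\},\qquad V(b)=\inf_\pi\mathbb E^\pi T_b .$$

**Standing assumptions.** The graph is finite and strongly connected, the $X_e$ are bounded, and the first-order rate $C^\star$ is positive. Constants $c,C>0$ may depend on the system, but not on $b$ or the policy. The Euclidean norm is $|\cdot|$.

The excess is

$$\mathcal E(b)=1+\big(V(b)-b/C^\star\big)_+ .$$

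Corollary 5 of Anonymous (2026) gives $\mathcal E(b)=O(\sqrt b)$ from every initial state. In particular, a deficit of at most $x$ in each coordinate can be completed in expected time $O(1+x)$.

For complexity statements, the input is a *dyadic system*. Its observation laws are explicit finite tables of positive rationals, and its likelihood ratios are integer powers of two. Then $X_e/\log2$ is an integer vector, so all linear programs below have rational data after rescaling.

### 2.2 The occupation problem and its dual

Adjoin $r$ virtual loops, called *discards*. The $j$th has drift $-\mathbf e_j$, no noise and no duration. It records surplus evidence against alternative $j$. Let $\widehat E$ be the enlarged edge set, $B$ its incidence matrix, and $A$ the matrix with columns $d_e$. A *circulation* is a vector $w\ge0$ with $Bw=0$. Then

$$\frac1{C^\star}=\min\Big\{\sum_{e\in E}w_e:\ w\text{ is a circulation},\ Aw=\mathbf 1\Big\}.\tag{1}$$

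Let $Q_0$ be the union of the supports of the minimizers. By strict complementarity (Goldman & Tucker, 1956), there is a dual solution $(\lambda,\psi)$ with $\lambda^\top\mathbf 1=1/C^\star$ whose slacks

$$\Delta_e=\mathbf 1\{e\in E\}-\lambda^\top d_e-(B^\top\psi)_e\ge0\tag{2}$$

vanish exactly on $Q_0$. Thus $Q_0\cap E$ is the critical edge set.

## 3 THE CRITICAL STRUCTURE UNDER DEGENERATE NOISE

### 3.1 Deleting noisy edges

For a convex cone $\mathcal C$, write $\operatorname{lin}\mathcal C=\mathcal C\cap(-\mathcal C)$. For $Q\subseteq Q_0$ and a subspace $U$, define

$$\mathcal C(Q)=\{Aw:w\text{ is a circulation on }Q\}+\mathbb R\mathbf 1,\qquad L(Q)=\operatorname{lin}\mathcal C(Q),$$

$$Q[U]=\{e\in Q:H_e\subseteq U\},\qquad Q^+=Q[L(Q)].$$

The space $L(Q)$ consists of the errors that $Q$ can correct in mean with either sign. The set $Q^+$ keeps the edges whose noise lies in that space. Under the assumptions of the rank dichotomy, $L(Q_0)/\mathbb R\mathbf 1$ is the critical circulation image.

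Call $Q$ *feasible* if it supports a circulation with $Aw=\mathbf 1$. Set $Q_{j+1}=Q_j^+$. The *depth* is the first $j$ for which $Q_j$ is infeasible, or $\infty$ if there is none.

### 3.2 The waiting test

A circulation is *balanced* if $Aw\in\mathbb R\mathbf 1$. Its noise space is $H(w)=\sum_{w_e>0}H_e$. Start from $U=\mathbb R\mathbf 1$ and apply the following steps, in any order, until neither enlarges $U$.

- **Drift step.** Replace $U$ by $\operatorname{lin}(\mathcal C(Q_1)+U)$.
- **Waiting step.** If a balanced circulation $w$ on $Q_1$ satisfies $\dim(U+H(w))=\dim U+1$, replace $U$ by $U+H(w)$.

Let $U_*$ be the result and put $Q_*=Q_1[U_*]$. The system *passes* if $Q_*^+$ is feasible, and *fails* otherwise.

**Proposition 1.** *For dyadic systems, the depth and the outcome of the waiting test are computable in polynomial time.*

The proof is in Appendix A.1.

## 4 SECOND-ORDER CONSEQUENCES OF THE WAITING TEST

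**Proposition 2 (Depth).** *Under the standing assumptions, depth at least $k\ge1$ implies $\mathcal E(b)=O(b^{2^{-k}})$. Depth one implies $\mathcal E(b)=\Theta(b^{1/2})$, and depth two implies $\mathcal E(b)=\Theta(b^{1/4})$.*

Depth alone cannot reach exponent $1/16$. The depth-three examples of Peng & Cheng (2026) include both $\log b$ and $b^{1/8}$.

**Theorem 3 (Waiting test).** *Under the standing assumptions:*

*(a) If the system passes, then $\mathcal E(b)=O(b^{1/16+\varepsilon})$ for every $\varepsilon>0$.*

*(b) If it fails, then $\mathcal E(b)=\Omega(b^c)$ for some $c>0$ depending on the system.*

**Proof mechanism.** In a passing system, one correction turns the initial $\sqrt b$ fluctuation into an error of size $b^{1/4}$ in $U_*$. Waiting removes one coordinate at a time, with little growth in the others. Two further corrections give the scales $b^{1/8}$ and $b^{1/16}$.

In a failing system, a policy with very small excess must create an error with first moment at least of order $b^{1/4}$ outside $U_*$. Every balanced way of moving this error has noise of rank at least two. We show that its first moment then grows geometrically across spatial scales, beyond what a subpolynomial excess can pay for. Appendix A gives the proofs.

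## 5 SAME RANK DEFICIT, DIFFERENT SECOND-ORDER COMPLEXITY

### 5.1 From steering to certification

A *steering system* is a finite, strongly connected access graph whose edges carry finitely supported rational laws on $\mathbb Z^d$. Let $W_n$ be the sum of the first $n$ increments and set

$$\Psi(n)=\min_\pi\mathbb E^\pi\|W_n\|_1 .$$

**Lemma 4 (Realization).** *Suppose that a strictly positive circulation has zero mean increment, and that the mean increments of circulations span a hyperplane. Then there is a dyadic system with the same states and $r=2d+2$ such that every edge is critical, the uniform dual multiplier is optimal, the circulation image has rank $r-2$, and*

$$\mathcal E(b)\asymp1+\Psi(\lceil b/C^\star\rceil).$$

*Its hypotheses are pairwise distinguishable. It can be built in time polynomial in the input length and the largest increment.*

Appendix B gives the construction.

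### 5.2 A Label Cover system

A Label Cover instance is a regular bipartite graph with $\nu$ vertices and edges $c=1,\dots,m$, called constraints. Each constraint has a nonempty set of allowed label pairs from an alphabet $\Sigma$. The value is the largest fraction of constraints that one labeling satisfies.

We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Arora & Barak, 2009, Chapter 22). *For every $\delta>0$, there is a finite $\Sigma$ for which distinguishing value $1$ from value at most $\delta$ is NP-hard.* The usual biregular instances become regular after duplicating vertices, which preserves the value.

Fix $k\in\{3,4\}$ and $\Lambda\ge1$, and put $P=\lceil\Lambda\sqrt\nu\rceil$. The steering coordinates are

$$y_1,\dots,y_{k-2}\in\mathbb Z^2,\qquad x_{v,l}\in\mathbb Z^2,\qquad h\in\mathbb Z,\qquad q\in\mathbb Z^m,\qquad z\in\mathbb Z,$$

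with one $x_{v,l}$ for each vertex $v$ and label $l$. A *planar step* is uniform on the four unit vectors of $\mathbb Z^2$. Every action adds a planar step to $y_1$, together with the increments in the table. All steps and signs are independent, and signs are fair. The parameter $u$ is any signed coordinate vector; probes also allow $u=0$.

| action | deterministic increment | further random increment |
|---|---|---|
| Idle | none | none |
| Relay$(u)$, only if $k=4$ | $u$ to $y_1$ | planar step to $y_2$ |
| Probe$(c,l,l',u)$, for $(l,l')$ allowed on $c=vv'$ | $u$ to $y_{k-2}$; $\mathbf e_{c+1}-\mathbf e_c$ to $q$ | planar steps to $x_{v,l}$ and $x_{v',l'}$; $\pm P$ to $h$ |
| Clean$(v,l,u)$ | $u$ to $x_{v,l}$; $-1$ to $h$ | none |
| Force$(u)$ | $u$ to $(h,q)$ | $\pm1$ to $z$ |

Constraint indices are cyclic. The *free* version has one state. The *rotor* version has states $1,\dots,m$ and starts at $1$. Its probes of constraint $c$ lead from $c$ to $c+1$, and its other actions are loops at $1$.

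Both versions satisfy the conditions of Lemma 4. Give opposite values of $u$ equal weight and each constraint equal total weight. Then increase the weight of one Force action to cancel the drift of Clean. This gives a positive circulation with zero mean increment. The circulation drifts span the hyperplane $z=0$.

**Theorem 5 (Label Cover separation).** *For every $\varepsilon>0$, there are $\Lambda\ge1$ and $\delta>0$, independent of the instance and its alphabet, such that in both versions:*

*(a) Value $1$ implies $\Psi(n)=O(1)$ when $k=4$, and $\Psi(n)=O(n^\varepsilon)$ when $k=3$.*

*(b) Value at most $\delta$ implies $\Psi(n)=\Omega(n^{2^{-k}})$.*

Correcting the $y$ coordinates requires probes, which disturb $h$. Further probes may return $h$ to zero, but cleaning their noise from the $x$ coordinates moves $h$ again. A satisfying labeling confines that noise to $\nu$ planar walks. Cleaning is then a small perturbation, and waiting works. Without a good labeling, the noise spreads over many more walks and cleaning costs more than waiting gains. Appendix C proves this for all adaptive policies.

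### 5.3 The computational threshold

**Theorem 6 (Threshold at $1/16$).** *Fix $\alpha>0$. Consider dyadic systems satisfying the standing assumptions and the promise that either $\mathcal E(b)=O(\log b)$ or $\mathcal E(b)=\Omega(b^\alpha)$.*

*(a) If $\alpha>1/16$, the two cases can be distinguished in polynomial time.*

*(b) If $\alpha\le1/16$, distinguishing them is NP-hard. This holds even with $O(1)$ in place of $O(\log b)$, one access state, every edge critical, a full-support dual optimum, and rank $r-2$.*

*Proof.* By Theorem 3, the first case must pass the waiting test. For $\alpha>1/16$, the second must fail it. Proposition 1 gives (a). For (b), apply Theorem 5 with $k=4$ and then Lemma 4. The reduction is polynomial because $\Lambda$, $\delta$ and $\Sigma$ are fixed. ∎

**Corollary 7 (Approximating the exponent).** *For dyadic systems satisfying the standing assumptions, $\limsup_{b\to\infty}\log\mathcal E(b)/\log b$ can be approximated within additive error $1/16$ in polynomial time. Every fixed smaller error is NP-hard.*

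*Proof.* Output $1/2$, $1/4$ or $1/16$ according as the depth is one, two or larger, and use Proposition 2. For hardness, Theorem 5 with $k=3$ separates exponents at most $\varepsilon$ from exponents at least $1/8$. An approximation within $1/16-\varepsilon$ would distinguish them. ∎

**Fixed-confidence consequence.** For one-state systems with bounded log-likelihood ratios and pairwise distinguishable hypotheses, the optimal expected sample size at the true hypothesis, with error at most $e^{-b}$ under every hypothesis, is $V(b)+O(1)$ (Peng & Cheng, 2026, equation 1). Both hardness results therefore hold for fixed-confidence testing.

**Discussion.** The results concern the limit $b\to\infty$ for each fixed system. The number of hypotheses grows in the reduction, so we make no hardness claim for fixed $r$. We also do not show that bounded excess belongs to NP, or even that it is decidable.

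## A PROOFS FOR SECTIONS 3–4

We use Hoffman's (1952) bound in the following form. For a fixed matrix $F$, every $x\ge0$ lies within $C|Fx|$ of $\{w\ge0:Fw=0\}$.

### A.1 Proof of Proposition 1

After solving (1), one linear program per edge finds $Q_0$.

Let $U$ be a subspace containing $\mathbf 1$. Let $F$ be the union of the supports of circulations on $Q$ with $Aw\in U$. It is found by one linear program per edge, and

$$\operatorname{lin}(\mathcal C(Q)+U)=U+\{Ax:Bx=0,\ \operatorname{supp}x\subseteq F\}.\tag{3}$$

Indeed, if $u$ and $-u$ both lie in the cone, the sum of their circulations has drift in $U$. Both circulations are therefore supported on $F$. Conversely, some circulation with drift in $U$ has support exactly $F$. Adding a large multiple of it makes either of $\pm x$ nonnegative.

Equation (3) computes $L(Q)$ and the drift step. For a waiting step, try each $e\in Q_1$ with $\dim(U+H_e)=\dim U+1$. Test whether $Q_1[U+H_e]$ supports a balanced circulation with $w_e\ge1$.

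There are fewer than $r$ enlargements, and $(Q_j)$ stabilizes within $|\widehat E|$ steps. Every subspace encountered is a sum of $\mathbb R\mathbf 1$, some spaces $H_e$, and at most $r$ drift spaces of the form in (3). It therefore has a basis of polynomial bit length. ∎

### A.2 Three probability estimates

**Lemma 8.** *Let $(Z_t)_{t\le n}$ be a vector martingale from zero with bounded increments. Suppose it moves only at a predictable set of steps, at each of which its conditional second moment is bounded below by a positive constant. Let $J_t$ count those steps. For $R\ge1$, put*

$$\sigma(R)=n\wedge\inf\{t:J_t\ge R^2\},\qquad\mu(R)=\mathbb E|Z_{\sigma(R)}|,\qquad p(R)=\mathbb P(J_n\ge R^2).$$

*Then $\mu$ is nondecreasing, $\mu(R)\le\mathbb E|Z_n|$, and*

$$p(R)\le C\mu(R)/R,\qquad\mathbb E|Z_{\sigma(R)}|^2\le CR\mu(R).$$

*Proof.* The first two claims hold because $|Z|$ is a submartingale. Let $\tau$ be the earlier of $\sigma(R)$ and the first time that $|Z|\ge R$. Then $\mathbb E|Z_\tau|\le\mu(R)$ and $|Z_\tau|\le CR$, so

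$$c\,\mathbb EJ_\tau\le\mathbb E|Z_\tau|^2\le CR\mu(R).$$

If $J_n\ge R^2$, then $J_\tau\ge R^2$ or $|Z_\tau|\ge R$. Markov's inequality gives the bound on $p(R)$. Finally,

$$\mathbb E|Z_{\sigma(R)}|^2\le C\sum_{j=1}^{\lceil R^2\rceil}p(\sqrt j)\le CR\mu(R).\qquad∎$$

**Lemma 9.** *Let $\mathcal C$ be a polyhedral cone and $\Pi$ the orthogonal projection onto $(\operatorname{lin}\mathcal C)^\perp$. Then $\operatorname{dist}(x,\mathcal C)\le|\Pi x|$, and every centered random vector $\zeta$ satisfies*

$$\mathbb E|\Pi\zeta|\le C\,\mathbb E\operatorname{dist}(\zeta,\mathcal C).$$

*Proof.* The first claim follows from $\operatorname{lin}\mathcal C\subseteq\mathcal C$. The cone $\Pi\mathcal C$ is closed and pointed, so some $\phi$ satisfies $\phi^\top x\ge|\Pi x|$ on $\mathcal C$. Thus $|\Pi x|\le\phi^\top x+C\operatorname{dist}(x,\mathcal C)$ everywhere. Take expectations. ∎

**Lemma 10 (Waiting).** *Fix $\gamma\in(1/2,1)$, $\kappa\in(0,1)$ and $x_*\ge1$. Suppose a real adapted sequence satisfies*

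$$\mathbb E\big[|x_{i+1}|^\gamma\mid\mathcal F_i\big]\le(1-\kappa)|x_i|^\gamma\quad\text{whenever }|x_i|\ge x_*.\tag{4}$$

*Let $\tau$ be the first $i$ with $|x_i|<x_*$, $|x_i|>b^{\gamma/2}$, or $i\ge\log^2b$. Put $\beta=\gamma(2\gamma-1)/4$. For large $b$, conditionally on $x_0$,*

$$\sum_{i<\tau}x_i^2\le b^\gamma\lceil\log^2b\rceil,\qquad\mathbb E\sum_{i<\tau}|x_i|\le Cb^{1-\gamma}|x_0|^\gamma,$$

$$\mathbb E\big[|x_\tau|^{1/2};\,|x_\tau|\ge x_*\big]\le2b^{-\beta}|x_0|^\gamma .$$

*Proof.* The first bound is deterministic. By (4),

$$\mathbb E[|x_i|^\gamma;\tau\ge i]\le(1-\kappa)^i|x_0|^\gamma,\qquad\mathbb E|x_\tau|^\gamma\le|x_0|^\gamma .$$

Before $\tau$, we have $|x_i|\le b^{1-\gamma}|x_i|^\gamma$, which gives the second bound. For the third, $|x|^{1/2}\le b^{-\beta}|x|^\gamma$ when $|x|>b^{\gamma/2}$. Stopping because $i\ge\log^2b$ contributes at most $(1-\kappa)^{\log^2b}|x_0|^\gamma$. ∎

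We will verify (4) using

$$|1+\theta|^\gamma\le1+\gamma\theta-\tfrac12\gamma(1-\gamma)\theta^2+C_\gamma|\theta|^3\qquad(\theta\in\mathbb R).\tag{5}$$

This is Taylor's theorem for $|\theta|\le1/2$. It holds elsewhere after enlarging $C_\gamma$.

### A.3 Accounting on a bounded horizon

For each $b$, take a policy whose certification time $T$ satisfies $\mathbb ET\le V(b)+1$. Write $K=\mathcal E(b)$. Let $M_t$ be the sum of the centered increments. Let $N$ contain the edge counts at $T$, with $S_T^j-b$ as the amount of discard $j$. Then

$$AN+M_T=b\mathbf 1,\qquad|BN|\le\sqrt2 .$$

With $D=\sum_e\Delta_eN_e$, equation (2) gives the accounting identity of Anonymous (2026) in the form

$$T=b/C^\star-\lambda^\top M_T+D+O(1).\tag{6}$$

Optional stopping yields $\mathbb ED\le CK$.

Set $n=\lceil2b/C^\star\rceil$. By Azuma's inequality, $\sup_{t\le T}(-\lambda^\top M_t-t/2)$ has bounded mean. Subtracting $T/2$ in (6) therefore gives $\mathbb E(T-n)_+\le CK$.

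From now on, truncate real edge counts at $T\wedge n$ and leave the discard amounts unchanged. For $Q\subseteq Q_0$, let $N^Q$ be the restriction of these counts to $Q$. Let $M_t^Q$ be the centered sum from edges in $Q$ up to $t\wedge T$. Put

$$Y_Q=1+(T-n)_++\sum_{e\notin Q}N_e .$$

Bounded increments give

$$|AN^Q+M_n^Q-b\mathbf 1|+|BN^Q|\le CY_Q.\tag{7}$$

By Hoffman's bound, $N^Q$ is within $CY_Q$ of a circulation on $Q$. Hence

$$\operatorname{dist}(-M_n^Q,\mathcal C(Q))\le CY_Q.\tag{8}$$

Slacks are positive off $Q_0$, so $\mathbb EY_{Q_0}\le CK$. By (8) and Lemma 9, the projection of $M_n^{Q_0}$ onto $L(Q_0)^\perp$ has mean norm at most $CK$. This projected martingale has positive variance exactly on the steps in $Q_0\setminus Q_1$. Lemma 8 and Markov's inequality give

$$\mathbb P(Y_{Q_1}\ge s)\le CK/\sqrt s\qquad(s\ge1).\tag{9}$$

**Lemma 11.** *If $Q\subseteq Q_0$ and $Q^+$ is infeasible, then $\mathbb P(Y_Q\ge c\sqrt b)\ge c$ for some $c>0$ and all large $b$.*

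*Proof.* Otherwise $Y_Q/\sqrt b\to0$ in probability along a sequence $b\to\infty$. Let $J_n$ count the uses of $Q\setminus Q^+$. The drifts of circulations on $Q^+$ form a closed cone that excludes $\mathbf 1$. Equation (7) for $Q^+$ and Hoffman's bound imply

$$cb\le Y_Q+J_n+|M_n^{Q^+}|.$$

Thus $J_n\ge cb/2$ with probability tending to one. Let $\Pi$ project onto $L(Q)^\perp$. Lemma 8 gives $\mathbb E|\Pi M_n^Q|\ge c\sqrt b$. However, Lemma 9 and (8) give

$$\mathbb E|\Pi M_n^Q|\le C\,\mathbb E\min(Y_Q,|M_n^Q|)=o(\sqrt b),$$

because $M_n^Q/\sqrt b$ is bounded in $L^2$. This is a contradiction. ∎

**Lower bounds in Proposition 2.** At depth one, Lemma 11 with $Q=Q_0$ gives $CK\ge\mathbb EY_{Q_0}\ge c\sqrt b$. At depth two, Lemma 11 with $Q=Q_1$ and (9) give $K\ge cb^{1/4}$. ∎

### A.4 Proof of Theorem 3(b)

Take $b$ large. We may assume $K\le b^{1/100}$. Let $\Pi$ project onto $U_*^\perp$, and write

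$$M=M^{Q_1},\qquad Z=\Pi M,\qquad Y=Y_{Q_1}.$$

Let $J$ count the uses of $Q_1\setminus Q_*$. Use the notation of Lemma 8 for $(Z,J)$.

Since $Y_{Q_*}=Y+J_n$, Lemma 11 and (9) give $\mathbb P(J_n\ge c\sqrt b)\ge c$. Lemma 8 then gives

$$\mu(R)\ge cb^{1/4}\qquad(R\ge b^{1/4}).\tag{10}$$

For the next three steps, let $R\in[b^{0.3},b^{0.4}]$. Uniformly in this range,

$$K\sqrt R+b/R^3=o(\mu(R)).\tag{11}$$

**Step 1: a reverse tail bound.** Since no drift step enlarges $U_*$, the cone $\mathcal C(Q_1)+U_*$ has lineality space $U_*$. Apply Lemma 9 to this cone and $-M_{\sigma(R)}$. On $\{J_n<R^2\}$, we have $\sigma(R)=n$ and may use (8). Thus

$$\mu(R)\le C\,\mathbb E[|Z_{\sigma(R)}|;J_n\ge R^2]+C\,\mathbb E\min(Y,|Z_{\sigma(R)}|).$$

For $a\ge1$, use $\min(Y,|Z|)\le\min(Y,aR)+|Z|^2/(aR)$. Cauchy–Schwarz, Lemma 8 and (9) give

$$\mu(R)\le C\sqrt{R\mu(R)p(R)}+CK\sqrt{aR}+C\mu(R)/a .$$

Choose a large constant $a$. By (11), the last two terms can be absorbed, leaving

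$$p(R)\ge c_0\mu(R)/R.\tag{12}$$

**Step 2: variance in a second direction.** For a unit vector $v\in U_*^\perp$, let $\Pi_v$ project onto $(U_*+\mathbb Rv)^\perp$. Put $a_e(v)=\mathbb E|\Pi_v(X_e-d_e)|^2$. We claim that

$$\sum_ew_ea_e(v)\ge c_1\sum_{e\notin Q_*}w_e$$

for every such $v$ and every balanced circulation $w$ on $Q_1$.

Both sides depend only on the coordinates outside $Q_*$. These range over a polyhedral cone, whose slice with coordinate sum one is compact. If the left side vanished on that slice, then $U_*+H(w)=U_*+\mathbb Rv$. A waiting step would enlarge $U_*$, which is impossible. Compactness proves the claim.

By (7) and Hoffman's bound, $N^{Q_1}$ is within $C(Y+|M_n|)$ of a balanced circulation on $Q_1$. Therefore, simultaneously for all $v$,

$$\sum_{e\in Q_1}N_ea_e(v)\ge c_1J_n-C(Y+|M_n|).\tag{13}$$

**Step 3: growth across one band of scales.** We find constants $\Lambda>1>\delta>0$ and $c_2\in(0,1]$ such that

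$$\mu(\Lambda R)\ge(1+c_2)\mu(\delta R).\tag{14}$$

This is immediate if $\mu(\Lambda R)>2\mu(R)$, so assume otherwise. Consider

$$\mathcal G=\Big\{R^2\le J_n<\Lambda^2R^2,\quad\max_{t\le n}|Z_t|<\Lambda R,\quad Y+|M_n|\le\delta R^2\Big\}.$$

Use (12), Lemma 8 at $\Lambda R$, Doob's inequality up to $\sigma(\Lambda R)$, (9), and Chebyshev's inequality. They give

$$\mathbb P(\mathcal G)\ge\Big(c_0-\frac C\Lambda\Big)\frac{\mu(R)}R-C_\delta\Big(\frac KR+\frac b{R^4}\Big)\ge\frac{c_0\mu(R)}{2R},$$

for a large constant $\Lambda$, any fixed $\delta$, and all large $b$.

Let $s=\sigma(\delta R)$. Let $v$ be the direction of $Z_s$, chosen arbitrarily in $U_*^\perp$ if $Z_s=0$. Let $\tau$ be the first $t\ge s$ with $|Z_t|\ge\Lambda R$, capped at $\sigma(\Lambda R)$.

On $\mathcal G$, we have $\tau=n$. By (13), the predictable variance of $\Pi_vZ$ on $(s,\tau]$ is then at least

$$c_1R^2-C\delta R^2-C(\delta^2R^2+1)\ge c_1R^2/2,$$

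provided $\delta$ is small. Since $v$ is known at time $s$ and $\Pi_vZ_s=0$, the martingale isometry gives

$$\mathbb E|\Pi_vZ_\tau|^2\ge cR\mu(R).$$

Either $\tau=s$, in which case $\Pi_vZ_\tau=0$, or $|Z_\tau|\le2\Lambda R$. Also, $|x|-v^\top x\ge|\Pi_vx|^2/(2|x|)$ for nonzero $x\in U_*^\perp$. Since $\mathbb E[v^\top Z_\tau]=\mu(\delta R)$,

$$\mu(\Lambda R)-\mu(\delta R)\ge\mathbb E\big[|Z_\tau|-v^\top Z_\tau\big]\ge\frac{\mathbb E|\Pi_vZ_\tau|^2}{4\Lambda R}\ge c\mu(R).$$

This proves (14).

**Conclusion.** Apply (14) at $R=b^{0.3}(\Lambda/\delta)^j$ while $R\le b^{0.4}$. There are $\Omega(\log b)$ applications. By (10), $\mathbb E|Z_n|\ge b^{1/4+c_3}$ for some $c_3>0$.

On the other hand, Lemma 9 and (8) give $\mathbb E|Z_n|\le C\,\mathbb E\min(Y,|M_n|)$. Split at $|M_n|=\sqrt b\log b$. Equation (9) and Azuma's inequality yield

$$\mathbb E|Z_n|\le CKb^{1/4}\sqrt{\log b}.$$

Hence $K\ge b^{c_3/2}$ for large $b$. ∎

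### A.5 Upper bound in Proposition 2

A *round* is a causal procedure with integrable duration and integrable discard amounts, using only discards in $Q_0$. Its displacement is its evidence sum minus its discards. At the end it declares a scalar *progress* $s$. Its *charge* is the number of noncritical edges used, plus the distance from its displacement to $s\mathbf 1$.

**Lemma 12.** *Let $\alpha>0$. Suppose that, from every state and for every large $b$, some round has expected charge $O(b^\alpha)$ and satisfies $|s-b/2|\le b/8+\chi$, where $\mathbb E\chi^2=O(b)$. Then $\mathcal E(b)=O(b^\alpha)$.*

*Proof.* Replace $s$ by the nearest point of $[b/4,b]$. This adds at most $\mathbb E(\chi-b/8)_+=O(1)$ to the expected charge. Repeat with target $b-s$ until the target is bounded. Targets shrink geometrically, so the total expected charge is $O(b^\alpha)$.

The total displacement is $b\mathbf 1+u$ with $\mathbb E|u|=O(b^\alpha)$. By (2) and optional stopping, the expected duration is $b/C^\star+O(b^\alpha)$. Completing the deficit takes expected time $O(1+\mathbb E|u|)$. ∎

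To *execute* a circulation $w$ on $Q_0$, decompose its real edges into at most $|E|$ weighted simple cycles. Visit each cycle and repeat it the integer part of its weight. Make the prescribed discards. This uses $O(1)$ connecting edges and has displacement

$$Aw+\zeta+O(1),\qquad\zeta\in H(w),\quad\mathbb E\zeta=0,\quad\mathbb E|\zeta|^4\le C|w|^2 .$$

Here $\zeta$ is the observed noise on the cycles. We put the connectors and the $O(1)$ term directly into the charge.

Suppose $\mathbf 1\in U$ and $u\in\operatorname{lin}(\mathcal C(Q)+U)$. The cone is finitely generated, so there is a circulation $w$ on $Q$ with

$$u':=u+Aw\in U,\qquad|w|+|u'|\le C|u|.\tag{15}$$

Executing it replaces the error $u$ by $u'+\zeta$, where $\mathbb E[|\zeta|^2\mid u]\le C|u|$. When $U=\mathbb R\mathbf 1$, we absorb $u'$ into the progress and call this a *repair on $Q$*.

At depth at least $k$, execute $(b/2)w$ for a circulation on $Q_{k-1}$ with $Aw=\mathbf 1$. Repair successively on $Q_{k-2},\dots,Q_0$. This is possible because noise from $Q_{j+1}$ lies in $L(Q_j)$. By Jensen's inequality, the last error has mean norm $O(b^{2^{-k}})$. Also $\mathbb E(s-b/2)^2=O(b)$, so Lemma 12 applies. ∎

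### A.6 Proof of Theorem 3(a)

Execute $(b/2)w$ for a circulation on $Q_*^+$ with $Aw=\mathbf 1$. Repair its noise on $Q_*$. The remaining error $u$ lies in $U_*$ and satisfies $\mathbb E|u|\le Cb^{1/4}$.

Let $\mathbb R\mathbf 1=U_0\subset\dots\subset U_p=U_*$ be the successive enlargements, where $p<r$. Fix $\gamma\in(1/2,1)$. We move $u$ down this chain, each time setting aside a vector $g_j\in L(Q_0)$.

**A drift step.** Apply (15) with $Q=Q_1$ and $U=U_{j-1}$. Keep $u'$ as the error and set aside $g_j=\zeta$. Then $g_j\in L(Q_0)$ and

$$\mathbb E|g_j|^{1/2}\le C(\mathbb E|u|)^{1/4}.$$

**A waiting step.** Suppose $U_j=U_{j-1}+H(w)$ for a balanced $w$. Fix a cycle decomposition of $w$ and choose $v\in H(w)\setminus U_{j-1}$. Then $v\in L(Q_0)$. Write $u=xv+u'$ with $u'\in U_{j-1}$.

For a small constant $\eta$, execute $\eta x^2w$. Its drift goes into the progress. Its noise changes $x$ to $x(1+\theta)$ and adds to $u'$ a centered vector with second moment $O(x^2)$.

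Some cycle of $w$ has positive variance in the $x$ coordinate. Thus, for $|x|$ above a constant $x_*=x_*(\eta)$,

$$\mathbb E\theta=0,\qquad\mathbb E\theta^2\ge c\eta,\qquad\mathbb E|\theta|^3\le C\eta^{3/2},$$

with $c,C$ independent of $\eta$. For small $\eta$, equation (5) gives (4).

Repeat until the stopping time of Lemma 10, and set aside $g_j=x_\tau v$. This takes $O(\log^2b)$ executions and changes the progress by $o(b)$ on every path. Moreover,

$$\mathbb E|u'|\le Cb^{1-\gamma}(1+\mathbb E|u|),\qquad\mathbb E|g_j|^{1/2}\le C+Cb^{-\beta}(1+\mathbb E|u|).$$

**Completing the round.** Throughout the descent, $\mathbb E|u|\le Cb^{1/4+r(1-\gamma)}$. Absorb the final error, which lies in $\mathbb R\mathbf 1$, into the progress. Repair $\sum_jg_j$ on $Q_0$. The expected charge is at most

$$C\Big(\log^2b+b^{1/16+r(1-\gamma)/4}+b^{1/4+r(1-\gamma)-\beta}\Big).$$

Since $\beta\to1/4$ as $\gamma\to1$, this is $O(b^{1/16+\varepsilon})$ for a suitable $\gamma$.

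It remains to check the progress. Every error and every $g_j$ has second moment $O(b)$. Indeed, (15) enlarges an error by only a constant factor, and a wait adds a martingale with variance $o(b)$. Apart from the $o(b)$ drift of the waits, $|s-b/2|$ is bounded by a constant times a sum of boundedly many such norms. Lemma 12 applies. ∎

## B PROOF OF THE REALIZATION LEMMA

Extend an increment $W$ by $W^0=-\sum_{j=1}^dW^j$. Choose an integer $D_0\ge1$ with $|W^j|\le D_0-1$ for every edge and every $j=0,\dots,d$. Put $F=2D_0+2$. For a given edge, define

$$\omega_j=2^{D_0}/\mathbb E2^{-W^j}\in[2,\,2^{2D_0-1}].$$

For $\iota\in\{-1,0,1\}$, define a variable $\eta_j$ by

$$\mathbb P(\eta_j=\pm1)=\tfrac18\pm\tfrac\iota{16},\qquad\mathbb P(\eta_j=\pm F)=p_j\mp\iota p',$$

with the remaining mass at zero, where

$$p_j=\frac{\omega_j-17/16}{2^F+2^{-F}-2},\qquad p'=\frac3{32(2^F-2^{-F})}.$$

This is a probability law because $p'<p_j\le1/4$. Direct calculation gives

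$$\mathbb E2^{\eta_j}=\mathbb E2^{-\eta_j}=\omega_j,\qquad\mathbb E\eta_j=\iota\vartheta,\qquad\vartheta=\tfrac18-2Fp'\ge\tfrac1{32}.$$

Replace each edge by copies indexed by $j_*\in\{0,\dots,d\}$ and a sign. On a copy, use that sign as the parameter of $\eta_{j_*}$, and use parameter zero for the other $\eta_j$. Generate all the $\eta_j$ by their quantile functions from one uniform variable independent of $W$. Their joint law has at most $4d+5$ atoms, all with rational mass.

The observation is $(W,\eta)$. For alternatives $(j,\pm)$, set

$$X^{j,\pm}=(D_0+W^j\pm\eta_j)\log2 .$$

Then $\mathbb Ee^{-X^{j,\pm}}=1$. Tilting the true law by $e^{-X^{j,\pm}}$ defines the alternative law. This is a dyadic system of the required size.

**Structure.** The coordinate average of $X$ is always $D_0\log2$. Splitting the positive zero-mean circulation equally among copies gives equal drift in all coordinates. Hence $C^\star=D_0\log2$, the uniform multiplier is optimal, and every edge is critical.

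Differences of copies generate all $d+1$ directions of $\eta$. The relative rank is therefore $(d-1)+(d+1)=r-2$. The same differences show that no two alternatives have identical laws on every edge.

**Excess.** Let $\Xi_t$ be the cumulative sum of $\eta$, and let $n=\lceil b/C^\star\rceil$. We have

$$\min_{j,\pm}S_t^{j,\pm}=C^\star t-(\log2)\max_j\big(|\Xi_t^j|-W_t^j\big).$$

Since $\sum_{j=0}^dW_t^j=0$, the maximum lies between $c|W_t|$ and $C(|W_t|+|\Xi_t|)$. Thus $T_b\ge n$ and, by bounded increments, $|W_n|\le C(T_b-n+1)$. A certification policy induces a randomized steering policy, and randomization does not lower $\Psi$. Therefore $\mathcal E(b)\ge c(1+\Psi(n))$.

Conversely, follow an optimal steering policy for $n$ steps. At each step, choose the copy that pushes a largest absolute coordinate of $\Xi$ toward zero. Then $|\Xi_t|$ has bounded increments and uniformly negative drift outside a fixed ball. For small $a>0$ and some $\rho<1$,

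$$\mathbb Ee^{a|\Xi_{t+1}|}\le\rho\,\mathbb Ee^{a|\Xi_t|}+C .$$

Hence $\mathbb E|\Xi_n|=O(1)$. Completing the deficit takes expected time $O(1+\Psi(n))$. ∎

## C PROOF OF THE LABEL COVER SEPARATION

Every rotor policy is a free policy. It suffices to prove part (a) for the rotor and part (b) for the free version.

### C.1 Satisfiable instances

Fix a satisfying labeling and choose $\gamma\in(3/4,1)$ with $\gamma(1-\gamma)/2\le\varepsilon$. A *tour* probes $c=1,\dots,m$ using this labeling. It preserves $q$ and returns to state $1$. A *batch* starts from $x=0$, runs some tours, and then cleans $x$ back to zero.

In a batch of $j$ probes, each of $\nu$ planar walks takes $2j/\nu$ steps. The number $N_{\rm cl}$ of Clean actions is the sum of their $\ell_1$ norms. Thus

$$N_{\rm cl}\le2j,\qquad(\mathbb EN_{\rm cl}^3)^{1/3}\le C_0\sqrt{\nu j}\le C_0P\sqrt j/\Lambda,$$

where $C_0$ is absolute. The batch adds $PS-N_{\rm cl}$ to $h$, where $S$ is a sum of $j$ fair signs.

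Fix $\eta\in(0,1)$ and put $x_*=P\sqrt{m/\eta}$. When $|h|\ge x_*$, choose a multiple $j$ of $m$ with $\eta h^2\le P^2j\le2\eta h^2$. Subadditivity of $|\cdot|^\gamma$ and (5) show that the new value $h'$ satisfies

$$\frac{\mathbb E|h'|^\gamma}{|h|^\gamma}\le1-\tfrac12\gamma(1-\gamma)\eta+C_\gamma\eta^{3/2}+\big(C_0\sqrt{2\eta}/\Lambda\big)^\gamma .$$

Choose $\eta$ small and then $\Lambda$ large, both depending only on $\gamma$. The right side is below one, so Lemma 10 applies to these batches.

**The policy.** Start stages at remaining times $N=\lfloor n2^{-i}\rfloor$. Once $N$ is below a large constant, idle to the end.

At each stage start we maintain $x=0$, $q=0$, $|h|<x_*$, and also $y_2=0$ if $k=4$. The coordinate $y_1$ is the sum of the at most $N+1$ planar steps it received in the preceding stage. Let $y$ denote this value. A stage proceeds as follows.

1. If $\|y\|_1>N^{2/3}$, abort and idle until time $n$.
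2. If $k=3$, apply drift $-y$ through the probes of one batch. If $k=4$, apply drift $-y$ with $\|y\|_1$ relays, and then cancel $y_2$ through one batch. Use the fewest tours possible.
3. Wait on $h$ as in Lemma 10, with $N$ in place of $b$ and $u=0$ in every probe.
4. If $|h|\ge x_*$, use $|h|$ Force actions to set $h=0$.
5. Idle until the stage ends.

Step 2 takes $O(N^{2/3})$ actions, and step 3 takes $O(N^\gamma\log^2N)$. Since $h$ has bounded increments, step 4 takes $o(N)$ actions. These bounds hold on every path, so the procedure fits within the stage and restores the invariant.

The batch in step 2 has $O(N^{2^{2-k}})$ probes in expectation. Afterward, $\mathbb E|h|\le CN^{2^{1-k}}$. Forcing $h$ to zero changes $z$ by at most $|h|^{1/2}$ in mean absolute value. By Lemma 10, this stage contributes at most

$$CN^{\gamma2^{1-k}-\beta}=\begin{cases}CN^{\gamma(1-\gamma)/2},&k=3,\\ CN^{\gamma(3-4\gamma)/8},&k=4\end{cases}$$

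to $\mathbb E|z_n|$. The sum over stages is $O(n^\varepsilon)$ for $k=3$ and $O(1)$ for $k=4$.

Without an abort, all other coordinates end at $O(1)$. An abort at remaining time $N$ has probability at most $Ce^{-cN^{1/3}}$ and leaves those coordinates at $O(N)$. These contributions have a bounded sum. This proves part (a). ∎

### C.2 Adaptive sampling of planar walks

**Lemma 13.** *Fix $\gamma\in(0,1)$. Advance $p$ planar simple random walks from zero adaptively, using fresh steps, for a bounded total time. Let walk $i$ take $N_i$ steps and end at $s_i$. For a constant $a_\gamma$ depending only on $\gamma$,*

$$\mathbb E\Big(\sum_i\sqrt{N_i}\Big)^\gamma\le\frac8\gamma\,\mathbb E\Big(a_\gamma p+\sum_i|s_i|\Big)^\gamma .$$

*Proof.* Reveal simultaneous steps one at a time. For a large $a$, define the running quantities

$$\rho_i=\sqrt{a^2+|s_i|^2},\qquad F=\sum_i\rho_i,\qquad G=\sum_i\sqrt{\rho_i^2+N_i}.$$

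Suppose walk $i$ takes the step $u$, changing $\rho_i$ by $\Delta$. Then $|\Delta|\le1$ and $\Delta=s_i^\top u/\rho_i+O(1/a)$. Conditionally on the past,

$$2\rho_i\mathbb E\Delta+\mathbb E\Delta^2=1,\qquad\mathbb E\Delta^2\le\tfrac12+O(1/a).$$

Taylor's theorem and $F\ge\rho_i$ give

$$\mathbb E(F+\Delta)^\gamma-F^\gamma\ge\frac{\gamma F^{\gamma-1}}{2\rho_i}\Big(1-\frac{2-\gamma}2-O(1/a)\Big)\ge\frac{\gamma^2F^{\gamma-1}}{8\rho_i},$$

once $a=a_\gamma$ is large enough.

The mean increment of $\rho_i^2+N_i$ is $2$. By concavity and $G\ge F$, the mean increment of $G^\gamma$ is at most $\gamma F^{\gamma-1}/\rho_i$. Thus $(8/\gamma)F^\gamma-G^\gamma$ is a submartingale with nonnegative initial value. Take expectations at the end. ∎

### C.3 Instances of small value

Fix any policy with horizon $n$. Let $N_{\rm f}$ count its Force actions, and put

$$K=1+\mathbb E\|W_n\|_1,\qquad Y=1+N_{\rm f}+\|W_n\|_1 .$$

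Lemma 8 applied to $z$, together with Markov's inequality, gives $\mathbb P(Y\ge s)\le CK/\sqrt s$. Integrating,

$$\mathbb EY^{1/4}\le C\sqrt K.\tag{16}$$

Let $J_c$ count the probes of constraint $c$. Put $J=\sum_cJ_c$ and $t=\min_cJ_c$. The $q$ coordinates give $|J_c-J_{c-1}|\le Y$, so

$$J\le tm+m^2Y.\tag{17}$$

**The probes use many labels.** Let $N_{v,l}$ count the planar steps of $x_{v,l}$. We claim that, on every path,

$$\sum_{v,l}\sqrt{N_{v,l}}\ge\Gamma\sqrt{2\nu tm},\qquad\Gamma=(512\delta)^{-1/4}.\tag{18}$$

Assume $t\ge1$ and keep $t$ probes of each constraint. Every vertex occurs in $2tm/\nu$ kept probes. Let $p_{v,l}$ be the fraction of these that use label $l$, and put

$$g=\frac1\nu\sum_{v,l}\sqrt{p_{v,l}},\qquad\theta=\frac1{16g^2}.$$

Labels with $p_{v,l}<\theta$ make up at most $g\sqrt\theta=1/4$ of all label occurrences. At least half the kept probes therefore have both frequencies at least $\theta$. Hence at least half the constraints have an allowed pair with that property.

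Label the vertices independently according to $p_{v,\cdot}$. The expected satisfied fraction is at least $\theta^2/2=1/(512g^4)$. This is at most $\delta$, so $g\ge\Gamma$, proving (18).

**Cleaning limits the number of probes.** Let $s_{v,l}$ be the sum of the planar steps of $x_{v,l}$. Let $S$ be the sum of the signs added to $h$. The number of Clean actions is at least $\sum|s_{v,l}|-\|x_n\|_1$ and at most $P|S|+|h_n|+N_{\rm f}$. Therefore

$$\sum_{v,l}|s_{v,l}|\le P|S|+Y.\tag{19}$$

At the $j$th probe, concavity bounds the mean increment of the running quantity $(1+J+S^2)^{1/8}$ by $\frac14j^{-7/8}$. Summing gives

$$\mathbb E|S|^{1/4}\le1+2\,\mathbb EJ^{1/8}.\tag{20}$$

Apply Lemma 13 with $\gamma=1/4$, and use (16)–(20) and subadditivity. We obtain

$$(\Gamma\sqrt{2\nu})^{1/4}\,\mathbb E(tm)^{1/8}\le64P^{1/4}\,\mathbb E(tm)^{1/8}+C\sqrt K .$$

Only $C$ hides dependence on the instance. Choose $\delta$, depending only on $\Lambda$, so that $\Gamma\ge128^4\sqrt2\,\Lambda$. Since $P\le2\Lambda\sqrt\nu$, the coefficient on the left is at least $128P^{1/4}$. Absorbing the first term on the right and using (16)–(17) gives

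$$\mathbb EJ^{1/8}\le C\sqrt K.\tag{21}$$

**The remaining coordinates.** Only probes give drift to $y_{k-2}$. The sum of its planar steps therefore has norm at most $J+Y$. Apply Lemma 13 to this single walk with $\gamma=1/8$, using (16) and (21).

If $k=3$, the walk takes $n$ steps. Thus $n^{1/16}\le C\sqrt K$, and $K\ge cn^{1/8}$.

If $k=4$, the walk takes one step per relay. The relay count $N_{\rm r}$ therefore satisfies $\mathbb EN_{\rm r}^{1/16}\le C\sqrt K$. The $n$ planar steps of $y_1$ have a sum of norm at most $N_{\rm r}+Y$. Lemma 13 with $\gamma=1/16$ gives $n^{1/32}\le C\sqrt K$, and $K\ge cn^{1/16}$.

The constants do not depend on the policy. This proves part (b) and completes Theorem 5. ∎
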